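\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\tr{\mathrm{tr}}
\def\tail{\mathrm{tail}}
\def\bA{\mathbf{A}}
\def\bB{\mathbf{B}}
\def\bG{\mathbf{G}}
\def\bH{\mathbf{H}}
\def\bI{\mathbf{I}}
\def\bM{\mathbf{M}}
\def\bT{\mathbf{T}}
\def\bU{\mathbf{U}}
\def\bW{\mathbf{W}}
\def\bX{\mathbf{X}}
\def\bY{\mathbf{Y}}
\def\bZ{\mathbf{Z}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}
\def\bTheta{\mathbf{\Theta}}
\def\bSigma{\mathbf{\Sigma}}
\def\bDelta{\mathbf{\Delta}}
\def\bPi{\mathbf{\Pi}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\begin{document}
\title{Minimax Convergence Rates for the Kronecker Graphical Lasso without Gaussianity}
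\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the estimation of a sparse Kronecker-product precision matrix from $n$ independent $p\times f$ data matrices. For Gaussian data, Tsiligkaridis, Hero and Zhou gave the squared Frobenius error rate $(p+f)\log\max(p,f,n)/n$ for the Kronecker graphical lasso (KGlasso), under a condition on the aspect ratio $p/f$. We drop both Gaussianity and the aspect ratio condition. Our only distributional assumption is that the inner product of two rows, or of two columns, has a $q$th central moment of the Gaussian order, for some $q\ge2$. With $N=\max(p,f)$, we prove that the minimax mean squared error is of order
\[
\min\big\{pf,\ N\big(N^{2/(qn)}-1\big)\big\}
\]
for every $n\ge1$. Thus variance bounds alone give the Gaussian rate once $n$ is of order $\log N$, and the formula gives the exact cost of having fewer samples. The rate is attained by a studentized version of KGlasso that uses neither $q$ nor the moment bound. On Gaussian data the same estimator attains the Gaussian rate at every sample size. The lower bound persists when the moment condition is imposed on all quadratic forms. We also show that the original guarantee for KGlasso fails under the variance bounds, however the penalties are tuned.
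\end{abstract}

\section{Introduction}
Measurements indexed by two factors, such as sensors and times or genes and tissues, have far more covariance parameters than a few replicates can determine. A standard remedy is to model the covariance of a $p\times f$ data matrix as
\begin{equation}\label{eq:model}
\bSigma_0=\bA_0\otimes\bB_0,
\end{equation}
where the $p\times p$ factor $\bA_0$ and the $f\times f$ factor $\bB_0$ have sparse inverses. Allen and Tibshirani \cite{AT} fitted this model by penalized likelihood. Tsiligkaridis \textit{et al.} \cite{THZ} analyzed the corresponding alternating algorithm, KGlasso. Their main theorem \cite[Thm.~4]{THZ} concerns $n$ Gaussian observations, factors with bounded spectra, and inverses with $O(p)$ and $O(f)$ nonzero entries. With $M=\max(p,f,n)$ and $\bTheta_0=\bSigma_0^{-1}$, it states that after any fixed number $k\ge2$ of steps,
\begin{equation}\label{eq:thz}
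\|\hat\bTheta-\bTheta_0\|_F^2=O_P\Big(\frac{(p+f)\log M}{n}\Big)
\quad\text{if}\quad \max\Big(\frac pf,\frac fp\Big)\log M=o(n).
\end{equation}

The Gaussian theory has since been developed considerably. Zhou's noniterative Gemini estimator \cite{Gemini} attains the same Frobenius rate, has operator norm guarantees, and applies to a single matrix when the graphs are sufficiently sparse. Lyu \textit{et al.} \cite{Lyu} and Min \textit{et al.} \cite{Min} treat tensors. Sun and Khare \cite{SK} identify gaps in several earlier analyses and prove a rate for a local minimizer of the penalized likelihood. Without sparsity, optimal or nearly optimal rates for maximum likelihood are given by Franks \textit{et al.} \cite{FORW} and He and Cheng \cite{HC}. Outside the Gaussian family, there are results for Gaussian copulas \cite{NL} and elliptical laws \cite{Ell}. Both models specify the dependence within a data matrix up to marginal or radial transformations. Zhang \textit{et al.} \cite{ZSK} use truncation to handle heavy tails when the factors are bandable.

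The rate (\ref{eq:thz}) is fast because the $f$ columns of each observation act as $f$ replicates for estimating $\bA_0$, and the $p$ rows do the same for $\bB_0$. The most basic expression of this effect is that the inner product of two rows has variance $O(f)$, and that of two columns has variance $O(p)$. We ask what can be achieved when this property, or its analogue for $q$th moments, is all that is known.

Our main contribution is the answer to this question for all $n$, $p$, $f$ and $q$. Under the spectral and sparsity conditions of \cite{THZ}, the minimax mean squared error (MSE) is of order
\begin{equation}\label{eq:rate}
\mathcal R_q=\min\big\{pf,\ N\big(N^{2/(qn)}-1\big)\big\},\qquad N=\max(p,f).
\end{equation}
For $n\ge\log N$, the second term is of order $N\log N/n$. The growth condition in (\ref{eq:thz}) lies inside this range. Hence the conclusion of (\ref{eq:thz}) holds, for a modified estimator, with variance bounds in place of Gaussianity, with $\log N$ in place of $\log M$, and with no restriction on $p/f$. For smaller $n$, the number of moments and the number of samples can be exchanged for one another through the product $qn$. One estimator, which we call studentized KGlasso (SKGlasso), attains (\ref{eq:rate}) for all $q$ simultaneously.

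Several ingredients come from earlier work. The separate treatment of the row and column Gram matrices, and their recombination through the total energy, are from \cite{Gemini}. Thresholds and penalties proportional to estimated standard errors appear in \cite{CL,BCCH}. The spectral constraint is used in \cite{LW}, the trimmed $\ell_1$ norm is studied in \cite{BCM}, and the basic inequality for the graphical lasso goes back to \cite{Rothman}. Batching is borrowed from the median-of-means method \cite{DLLO}. When $n$ exceeds a large multiple of $\log N$ and the variance bound is known, inserting such a robust pilot estimate into a precision matrix estimator, as in \cite{ABFL,LT}, is another route to the Gaussian rate.

The closest precedent for the form of (\ref{eq:rate}) is in sparse mean estimation. For an $s$-sparse vector in $\mathbb R^d$, Comminges \textit{et al.} \cite{CCNT} found the rate $s(d/s)^{2/q}$ from one observation with tails of polynomial order $q$. Peng \textit{et al.} \cite{PPN} treat finite variance when the sample size is at least of order $s\log(d/s)$. To our knowledge, the rate (\ref{eq:rate}), the inequality that produces its exponent (Lemma \ref{lem:student}), the adaptation to $q$, and the matching lower bound are new.

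\subsection{Outline}
Section \ref{sec:notation} fixes notation and Section \ref{sec:framework} states the model. Section \ref{sec:alg} defines SKGlasso. Section \ref{sec:kgl} shows why KGlasso has to be modified. Section \ref{sec:main} gives the upper and lower bounds. All proofs are in the appendices.

\section{Notation}\label{sec:notation}
The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$. The sum of the absolute values of all but the $s$ largest entries of $\bM$ in magnitude is $\tail_s(\bM)$. The $f\times f$ blocks of a $pf\times pf$ matrix are $\bM(i,j)$, $1\le i,j\le p$. The entrywise product is $\circ$, and $x_+=\max(x,0)$. For a random variable, $\|\xi\|_{L^q}=(\E|\xi|^q)^{1/q}$. Positive constants $c,C$ may change from line to line, and $C_q$ depends only on $q$.

\section{Graphical Lasso Framework}\label{sec:framework}
We observe i.i.d.\ copies $\bZ_1,\dots,\bZ_n$ of a zero-mean $p\times f$ random matrix $\bZ$, where $p,f\ge2$. The vector $\bz$ formed by stacking the rows of $\bZ$ has covariance (\ref{eq:model}). Equivalently, $\E\bZ_{ik}\bZ_{jl}=[\bA_0]_{ij}[\bB_0]_{kl}$.

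\begin{assumption}[Bounded spectra and sparsity]\label{as:1}
The eigenvalues of $\bA_0$ and $\bB_0$ lie in $[1/\kappa,\kappa]$. The inverses $\bX_0=\bA_0^{-1}$ and $\bY_0=\bB_0^{-1}$ have at most $s_X$ and $s_Y$ nonzero entries, diagonals included, for integers $s_X\in[p,p^2]$ and $s_Y\in[f,f^2]$.
\end{assumption}

The law of $\bZ$ enters our upper bounds only through the following quantities.

\begin{definition}
For $q\ge2$, let $v_q$ be the smallest $v\in[1,\infty]$ such that, for all indices,
\[
\big\|[\bZ\bZ^T-\E\bZ\bZ^T]_{ij}\big\|_{L^q}\le v\sqrt f,\qquad
\big\|[\bZ^T\bZ-\E\bZ^T\bZ]_{kl}\big\|_{L^q}\le v\sqrt p.
\]
\end{definition}

A sufficient condition for $v_q\le v$ is
\begin{equation}\label{eq:quad}
\|\bz^T\bM\bz-\E\bz^T\bM\bz\|_{L^q}\le v\|\bM\|_F\quad\text{for all }\bM\in\mathbb R^{pf\times pf}.
\end{equation}
Under Assumption \ref{as:1}, this holds with $q=2$ and a dimension-free $v$ for Gaussian data. It also holds when $\bSigma_0^{-1/2}\bz$ has independent entries with bounded fourth moments, and when $\bz$ has a bounded Poincar\'e constant. A bound on $v_q$ involves only $p^2+f^2$ of these quadratic forms and requires no independence within $\bZ$. It does exclude a common random scale factor with nonvanishing fluctuations, so our model complements the elliptical one.

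For a positive semidefinite matrix $\bT$, a symmetric matrix $\bW$ of nonnegative weights, $\lambda>0$ and $\rho\in(0,\infty]$, define the weighted graphical lasso
\begin{equation}\label{eq:G}
\bG_\rho(\bT,\bW,\lambda)=\arg\min_{\bX\succ0,\ \|\bX\|_2\le\rho}
\Big\{\tr(\bT\bX)-\log\det\bX+\sum_{i,j}(\lambda+\bW_{ij})|\bX_{ij}|\Big\}.
\end{equation}
The objective is strictly convex with compact sublevel sets, so the minimizer exists and is unique.

KGlasso alternates between the two factors using $\bG_\infty(\cdot,\mathbf 0,\lambda)$. Started at $\bA_{init}=\bI_p$, its first step computes
\begin{equation}\label{eq:first}
\check\bY=\bG_\infty(\hat\bB,\mathbf 0,\lambda),\qquad \hat\bB=\frac1{np}\sum_{t=1}^n\bZ_t^T\bZ_t.
\end{equation}
Its second step computes a matrix $\check\bX$ from $\check\bY$ and the data. The two-step output is $\check\bX\otimes\check\bY$.

\section{Studentized Kronecker Graphical Lasso}\label{sec:alg}
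SKGlasso is given in Algorithm \ref{alg:1}. Each entry receives an extra penalty proportional to the disagreement between batches of the sample about that entry. The common part $\lambda$ of the penalty is then selected from the grid
\[
\Lambda=\{2^{-j}:\ j=0,1,\dots,\lceil\log_2(npf)\rceil\}
\]
by balancing its size against the distance of the solution from sparsity.

\begin{algorithm}
\caption{Studentized Kronecker Graphical Lasso (SKGlasso)}\label{alg:1}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\bZ_1,\dots,\bZ_n$, sparsity bounds $s_X,s_Y$, spectral cap $\rho\in(0,\infty]$
\FOR{$(d,s,\bT_t)=(p,s_X,\bZ_t\bZ_t^T/f)$ and $(f,s_Y,\bZ_t^T\bZ_t/p)$}
\STATE $L\leftarrow\log(ed^2/s)$, \ $m\leftarrow\min(n,\lfloor L\rfloor)$
\STATE Split $\{1,\dots,n\}$ into $m$ fixed batches of size at least $\lfloor n/m\rfloor$
\STATE $\bT^{(b)}\leftarrow$ mean of $\bT_t$ over batch $b$, \ $\bar\bT\leftarrow\frac1m\sum_b\bT^{(b)}$
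\STATE $\bW_{ij}\leftarrow\frac{\sqrt{8L}}{m}\big(\sum_b[\bT^{(b)}-\bar\bT]_{ij}^2\big)^{1/2}$
\STATE $\hat\bX_\lambda\leftarrow\bG_\rho(\bar\bT,\bW,\lambda)$ for each $\lambda\in\Lambda$
\STATE Keep $\hat\bX_{\hat\lambda}$, where $\hat\lambda$ is the smallest minimizer of $s\lambda+\tail_s(\hat\bX_\lambda)$ over $\Lambda$
\ENDFOR
\STATE Call the two matrices kept $\hat\bX$ and $\hat\bY$, and set $\hat\tau\leftarrow\min\{\rho,\frac1{npf}\sum_t\|\bZ_t\|_F^2\}$
\STATE \textbf{Output:} $\hat\bTheta=\hat\tau\,\hat\bX\otimes\hat\bY$
\end{algorithmic}
\end{algorithm}

The algorithm solves $O(\log(npf))$ convex programs of size $p\times p$ or $f\times f$ and does not alternate. Neither $q$ nor $v_q$ is an input.

\section{High Dimensional Behavior of KGlasso}\label{sec:kgl}
We first show that Gaussianity cannot simply be replaced by a bound on $v_2$ in (\ref{eq:thz}), already for $k=2$.

\begin{proposition}\label{prop:fail}
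Let $p=f\to\infty$ through powers of two, and let $n=\lfloor\sqrt p\rfloor$. There are laws with entries bounded by $\sqrt2$, diagonal factors, $\kappa=2$ and $v_2\le2$ for which the two-step KGlasso output, started at $\bI_p$, satisfies
\[
\|\check\bX\otimes\check\bY-\bTheta_0\|_F^2\ge p/144^2
\]
simultaneously for all positive penalty parameters, with probability tending to one.
\end{proposition}
\begin{IEEEproof}
See Appendix \ref{app:fail}.
\end{IEEEproof}

This example meets the growth condition in (\ref{eq:thz}), where the stated rate is $\sqrt p\log p$. The next section shows that SKGlasso attains that rate on the same data.

\section{High Dimensional Consistency of SKGlasso}\label{sec:main}
\subsection{MSE convergence rate of SKGlasso}
Put $L_X=\log(ep^2/s_X)$ and $L_Y=\log(ef^2/s_Y)$. Both lie in $[1,\log(eN)]$. Define
\[
\psi(L)=\begin{cases}
v_2^2L/n, & n>L,\\
v_2^2L/n+\inf_{q\ge2}v_q^2\,e^{2L/(qn)}, & n\le L.
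\end{cases}
\]

\begin{theorem}\label{thm:upper}
Let Assumption \ref{as:1} hold, let $v_2<\infty$, and let $\hat\bTheta$ be the output of Algorithm \ref{alg:1}.
\begin{enumerate}
\item If $\kappa^2\le\rho<\infty$, then for all $n\ge1$,
\begin{equation}\label{eq:upper}
\E\|\hat\bTheta-\bTheta_0\|_F^2\le C\min\big\{pf,\ s_X\psi(L_X)+s_Y\psi(L_Y)\big\},
\end{equation}
where $C$ depends only on $\rho$.
\item Let $\rho=\infty$. Along any sequence of problems with $\kappa$ fixed and $s_X\psi(L_X)/f+s_Y\psi(L_Y)/p\to0$,
\[
\|\hat\bTheta-\bTheta_0\|_F^2+\|\hat\bTheta^{-1}-\bSigma_0\|_F^2=O_P\big(s_X\psi(L_X)+s_Y\psi(L_Y)\big).
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:upper}.
\end{IEEEproof}

\begin{corollary}\label{cor:rates}
In the setting of Theorem \ref{thm:upper}.1, the MSE is at most $C\min\{pf,r\}$, with $C$ depending only on $\rho$, where
\begin{enumerate}
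\item $r=v_2^2(s_XL_X+s_YL_Y)/n$, if $n\ge\max(L_X,L_Y)$;
\item $r=qv_q^2\big[s_X\big((ep^2/s_X)^{2/(qn)}-1\big)+s_Y\big((ef^2/s_Y)^{2/(qn)}-1\big)\big]$, for any $q\ge2$ and $n\ge1$;
\item $r=(s_XL_X+s_YL_Y)/n$, for Gaussian data and any $n\ge1$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
See Appendix \ref{app:upper}.
\end{IEEEproof}

Take $s_X=O(p)$, $s_Y=O(f)$ and $v_2=O(1)$. Part 1 gives MSE $O((p\log p+f\log f)/n)$ whenever $n\ge\log(eN)$. If the growth condition in (\ref{eq:thz}) also holds, Theorem \ref{thm:upper}.2 shows that no spectral cap is needed and that the covariance is estimated at the same rate. At the other extreme, $s_X=p^2$ and $s_Y=f^2$ give $O((p^2+f^2)/n)$ for all $n$. This is the flip-flop rate of \cite[Thm.~3]{THZ} without its logarithm, again under variance bounds alone.

\subsection{Minimax optimality}
Fix $\kappa\ge2$, an integer $\gamma\ge2$, and $v\ge1$. Let $\mathcal P_q$ be the set of laws with $v_q\le v$ that satisfy Assumption \ref{as:1} with $s_X=\min(\gamma p,p^2)$ and $s_Y=\min(\gamma f,f^2)$.

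\begin{theorem}\label{thm:minimax}
For each real $q\ge2$ there is $v_0(q)$ such that, for $v\ge v_0(q)$, $N\ge64$ and all $n\ge1$,
\[
c\,\mathcal R_q\le\inf_{\tilde\bTheta}\sup_{\mathcal P_q}\E\|\tilde\bTheta-\bTheta_0\|_F^2\le Cqv^2\,\mathcal R_q.
\]
Here the infimum is over all estimators, $c$ is absolute, and $C$ depends only on $\kappa$ and $\gamma$. SKGlasso with $\rho=\kappa^2$ attains the upper bound. Moreover, for every estimator there is a law in $\mathcal P_q$ satisfying (\ref{eq:quad}) under which $\|\tilde\bTheta-\bTheta_0\|_F^2\ge3c\,\mathcal R_q$ with probability at least $1/3$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:lower}.
\end{IEEEproof}

The result extends to any fixed number $K\ge2$ of Kronecker factors.

\begin{corollary}\label{cor:tensor}
Consider zero-mean $d_1\times\dots\times d_K$ arrays with covariance $\bA_1\otimes\dots\otimes\bA_K$. Let $d_a\ge2$, $D=\prod_ad_a$ and $N=\max_ad_a\ge64$. Suppose that each $\bA_a$ has spectrum in $[1/\kappa,\kappa]$ and an inverse with at most $\gamma d_a$ nonzero entries. Suppose also that each entry of the $d_a\times d_a$ Gram matrix of the $a$th unfolding is within $v\sqrt{D/d_a}$ of its mean in $L^q$, where $v\ge v_0(q)$. The minimax MSE for the precision matrix is then of order $\min\{D,N(N^{2/(qn)}-1)\}$, with constants depending on $K,\kappa,\gamma,q,v$.
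\end{corollary}
\begin{IEEEproof}
See Appendix \ref{app:lower}.
\end{IEEEproof}

\subsection{Discussion}
Let $p=f\to\infty$ and $q=2$, so that $\|\bTheta_0\|_F^2$ is of order $p^2$. From one matrix the minimax MSE is also of order $p^2$, and nothing useful can be estimated. From two matrices it is of order $p^{3/2}$, and from three it is of order $p^{4/3}$. For any fixed $q$, it has the Gaussian order $p\log p/n$ if and only if $\log p=O(n)$.

The upper bound has a simple explanation. Among the $p^2$ pairs of rows, many can appear strongly correlated in a single observation. A common penalty must be large enough to suppress all of them, and this biases the true entries. The weights $\bW_{ij}$ suppress a spurious correlation unless most of the batches agree on it. For small $n$, agreement on a value $u/\sqrt f$ has probability at most about $u^{-qn}$. Leaving only $O(p)$ such pairs requires $u^2$ of order $p^{2/(qn)}$, which is the factor in (\ref{eq:rate}).

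For the lower bound we construct laws, with exactly Kronecker covariance, under which these coincidences do occur that often. Their entries are $\pm1$. The loss relative to Gaussian data is therefore caused by dependence within a matrix and does not require heavy marginal tails.

\section{Conclusion}
We determined the minimax Frobenius rate for sparse Kronecker precision matrices under moment bounds on row and column inner products, for every sample size and aspect ratio. A studentized graphical lasso attains this rate without knowing the moment bounds, and it recovers the Gaussian rate of \cite{THZ} from variance bounds alone. The estimator does need upper bounds on the sparsity and, outside the regime of Theorem \ref{thm:upper}.2, on the spectrum. Our upper bound covers all sparsity levels, while the matching lower bound is proved for the linear sparsity regime of \cite{THZ}.

\appendices

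\section{Proof of Proposition \ref{prop:fail}}\label{app:fail}
\begin{IEEEproof}
Let $h_1,\dots,h_p$ be the columns of a Hadamard matrix of order $p$. Let $b_k=1$ for $k\le p/2$ and $b_k=2$ otherwise. Take the $k$th column of $\bZ$ to be $\sqrt{b_k}\,\epsilon_kh_{a_k}$, where the signs $\epsilon_k$ and labels $a_k$ are independent and uniform. Then $\bA_0=\bI_p$ and $\bB_0=\mathrm{diag}(b_k)$.

A row inner product is a sum of $p$ independent terms bounded by $2$. Column norms are deterministic. Two distinct columns have inner product $\pm p\sqrt{b_kb_l}$ if their labels coincide, which has probability $1/p$, and zero otherwise. Hence $v_2\le2$.

Call a pair $k<l$ bad if its labels coincide in exactly one of the $n$ observations. In that case $|\hat\bB_{kl}|\ge1/n$. Each pair is bad with probability $(n/p)(1-1/p)^{n-1}\ge n/(2p)$, and these events are pairwise independent. By Chebyshev's inequality, with probability tending to one there are at least $n(p-1)/8\ge n^2$ bad pairs. We work on this event.

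Fix any $\lambda>0$ in (\ref{eq:first}), and let $\theta\in\mathbb R$ minimize $\varepsilon=\|\theta\check\bY-\bY_0\|_F$. The $p$ diagonal blocks give $\|\check\bX\otimes\check\bY-\bTheta_0\|_F^2\ge p\varepsilon^2$ for every $\check\bX$. Suppose that $\varepsilon\le1/144$. Then $\theta\check\bY\succeq\bI/4$, so $\theta>0$ and
\begin{equation}\label{eq:close}
\|\check\bY^{-1}/\theta-\bB_0\|_F\le8\varepsilon.
\end{equation}
The optimality conditions give $\check\bY^{-1}=\hat\bB+\lambda\bU$ with $|\bU_{kl}|\le1$ and $\bU_{kk}=1$. Since $\hat\bB_{kk}=b_k$, the diagonal of (\ref{eq:close}) shows that
\[
\Big|\frac{1+\lambda}\theta-1\Big|,\ \Big|\frac{2+\lambda}\theta-2\Big|\le\frac{12\varepsilon}{\sqrt p}\le\frac1{12n}.
\]
Therefore $1/\theta\ge5/6$ and $\lambda/\theta\le1/(4n)$. At each bad pair, the entry of $\check\bY^{-1}/\theta$ has magnitude at least $1/(2n)$. The left side of (\ref{eq:close}) is then at least $1/2$, a contradiction.
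\end{IEEEproof}

\section{Lemma \ref{lem:student}}
The first lemma bounds the noise that remains after the studentized penalty is subtracted.

\begin{lemma}\label{lem:student}
Let $1\le m\le L$, $q\ge2$ and $\nu>0$. Let $\xi_1,\dots,\xi_m$ be independent with $\|\xi_b\|_{L^q}\le\nu$, and let $\bar\xi$ be their average. Put
\[
w=\frac{\sqrt{8L}}m\Big(\sum_b(\xi_b-\bar\xi)^2\Big)^{1/2},\qquad t=7\nu e^{L/(qm)}.
\]
Then $\E(|\bar\xi|-w-t)_+^2\le t^2e^{-L}$.
\end{lemma}
\begin{IEEEproof}
On the event $|\bar\xi|>w+t$ we have $\sum_b(\xi_b-\bar\xi)^2\le m^2\bar\xi^2/(8L)$. Each index with $|\xi_b|<|\bar\xi|/2$ contributes at least $\bar\xi^2/4$ to this sum, so there are at most $m^2/(2L)$ such indices. Hence at least
\[
r=\lceil m-m^2/(2L)\rceil\ge m/2
\]
indices satisfy $2|\xi_b|/t\ge|\bar\xi|/t\ge1$. Since $qr\ge2$, it follows that, on or off this event,
\[
(|\bar\xi|-w-t)_+^2\le t^2\sum_{|I|=r}\ \prod_{b\in I}\Big(\frac{2|\xi_b|}t\Big)^q,
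\]
where $I$ ranges over subsets of $\{1,\dots,m\}$. Each factor has mean at most $(2/7)^qe^{-L/m}\le e^{-L/m}/(4e)$. By independence and $Lr/m\ge L-m/2$, the right side has mean at most
\[
t^2\,2^m(4e)^{-m/2}e^{-L+m/2}=t^2e^{-L}.
\]
\end{IEEEproof}

\section{Lemma \ref{lem:select}}
The second lemma is deterministic. It shows that the selected penalty performs as well as one tuned to the realized noise.

\begin{lemma}\label{lem:select}
Consider one pass of the loop in Algorithm \ref{alg:1}. Let $\bX_*\succ0$ have support $S$ with $|S|\le s$, and let $\|\bX_*\|_2\le\omega$, where $\omega\ge1$. Put $\xi=\bar\bT-\bX_*^{-1}$ and
\[
V(t)=\sum_{(i,j)\in S}(|\xi_{ij}|+\bW_{ij})^2+\sum_{(i,j)\notin S}(|\xi_{ij}|-\bW_{ij}-t)_+^2.
\]
Let $u\ge\min\Lambda$ satisfy $V(u)\le su^2$. Then $\|\hat\bX_{\hat\lambda}-\bX_*\|_F\le C\sqrt s\,u$ in each of the following cases:
\begin{enumerate}
\item $\omega\le\rho<\infty$, with $C$ depending only on $\rho$;
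\item $\rho=\infty$ and $\sqrt s\,u\le c$, with $c,C$ depending only on $\omega$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Write $b=\sqrt s\,u$. We may assume $u\le1/2$. Indeed, in case 1 the error never exceeds $\rho\sqrt d\le\rho\sqrt s$, and in case 2 we take $c\le1/2$.

\textit{Basic inequality.} For $\lambda\in\Lambda$, put $\bDelta=\hat\bX_\lambda-\bX_*$, $x=\|\bDelta\|_F$ and $y=\sum_{(i,j)\notin S}|\bDelta_{ij}|$. Let $P$ denote the penalty in (\ref{eq:G}). Since $\bX_*$ is feasible, optimality of $\hat\bX_\lambda$ and convexity of $P$ give
\[
\tr\big((\bar\bT-\hat\bX_\lambda^{-1})\bDelta\big)\le P(\bX_*)-P(\hat\bX_\lambda).
\]
Consequently
\[
\tr\big((\bX_*^{-1}-\hat\bX_\lambda^{-1})\bDelta\big)\le
\sum_S(|\xi_{ij}|+\bW_{ij}+\lambda)|\bDelta_{ij}|+\sum_{S^c}(|\xi_{ij}|-\bW_{ij}-\lambda)|\bDelta_{ij}|.
\]
The left side equals $\tr(\bX_*^{-1}\bDelta\hat\bX_\lambda^{-1}\bDelta)\ge x^2/(\omega\|\hat\bX_\lambda\|_2)$. By Cauchy--Schwarz, the right side is at most $(\sqrt{V(u)}+\sqrt s\,\lambda)x+(u-\lambda)y$. Thus
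\begin{equation}\label{eq:basic}
\frac{x^2}{\omega\|\hat\bX_\lambda\|_2}\le\sqrt s\,(u+\lambda)x+(u-\lambda)y.
\end{equation}

Let $R=\rho$ in case 1 and $R=2\omega$ in case 2. For $a\ge1$, and provided $b<1/(4a\omega)$ in case 2, we claim that
\begin{equation}\label{eq:solve}
\frac{x^2}{\omega\|\hat\bX_\lambda\|_2}\le a(bx+b^2)\quad\Longrightarrow\quad x\le2a\omega Rb.
\end{equation}
This is clear if $x\le b$. Otherwise $x\le2a\omega b\|\hat\bX_\lambda\|_2$, and it suffices to show that $\|\hat\bX_\lambda\|_2\le R$. In case 1 this is the constraint. In case 2 it follows from $\|\hat\bX_\lambda\|_2\le\omega+x\le\omega+\|\hat\bX_\lambda\|_2/2$.

\textit{A good grid point.} Choose $\lambda_1\in\Lambda\cap[2u,4u]$. At $\lambda_1$, the right side of (\ref{eq:basic}) is at most $5bx-uy$. Hence $x\le10\omega Rb$ by (\ref{eq:solve}), and $y\le5bx/u\le50\omega Rsu$. Since $|S|\le s$, we have $\tail_s(\hat\bX_{\lambda_1})\le y$. The selection rule therefore guarantees
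\[
s\hat\lambda+\tail_s(\hat\bX_{\hat\lambda})\le a_1su,\qquad a_1=4+50\omega R.
\]

\textit{The selected point.} At $\hat\lambda$, split $S^c$ according to whether an entry is among the $s$ largest of $\hat\bX_{\hat\lambda}$. This gives $y\le\sqrt s\,x+a_1su$. Also $\hat\lambda\le a_1u$. The right side of (\ref{eq:basic}) is thus at most $(2+a_1)(bx+b^2)$, and (\ref{eq:solve}) finishes the proof. In case 2, any $c<1/(4(2+a_1)\omega)$ permits both uses of (\ref{eq:solve}).
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:upper} and Corollary \ref{cor:rates}}\label{app:upper}
\begin{IEEEproof}[Proof of Theorem \ref{thm:upper}]
Define
\[
\bA_*=\frac{\E\bZ\bZ^T}f=\frac{\tr\bB_0}f\bA_0,\qquad
\bB_*=\frac{\E\bZ^T\bZ}p=\frac{\tr\bA_0}p\bB_0,\qquad
\tau=\frac{\tr\bA_0\,\tr\bB_0}{pf}.
\]
Their inverses $\bX_*=\bA_*^{-1}$ and $\bY_*=\bB_*^{-1}$ have the supports of $\bX_0$ and $\bY_0$, and $\bTheta_0=\tau\bX_*\otimes\bY_*$. The number $\tau$ and the eigenvalues of $\bX_*$ and $\bY_*$ lie in $[\kappa^{-2},\kappa^2]$.

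Consider the first pass of the loop, with $s=s_X$ and $L=L_X$, and use the notation of Lemma \ref{lem:select} with $\omega=\kappa^2$. The batch errors $\bT^{(b)}-\bA_*$ are independent and centered. Each batch has at least $n/(2m)$ members, so their entries have variance at most $2mv_2^2/(nf)$. Hence $\E\xi_{ij}^2\le2v_2^2/(nf)$ and $\E\bW_{ij}^2\le16Lv_2^2/(nf)$, which give
\begin{equation}\label{eq:onS}
\E(|\xi_{ij}|+\bW_{ij})^2\le36\,\psi(L)/f.
\end{equation}

We apply Lemma \ref{lem:student} to each entry. If $n>L$, then $L/2\le m\le L$, and we take $q=2$ and $\nu^2=2mv_2^2/(nf)$. If $n\le L$, the batches are single observations. We then take $\nu=v_q/\sqrt f$, with $q$ attaining the infimum in $\psi(L)$ within a factor of two. In both cases the resulting deterministic $t$ satisfies $t^2\le C\psi(L)/f$. Since $p^2e^{-L}\le s$, the lemma and (\ref{eq:onS}) yield
\[
\E V(t)\le36s\psi(L)/f+st^2.
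\]
Set $u^2=(\min\Lambda)^2+t^2+V(t)/s$. Since $V$ is nonincreasing, $V(u)\le V(t)\le su^2$. Also $(\min\Lambda)^2\le1/(nf)$, so
\begin{equation}\label{eq:u}
\E\,su^2\le Cs_X\psi(L_X)/f.
\end{equation}

For part 1, Lemma \ref{lem:select} and the same argument for the second pass give
\begin{equation}\label{eq:factors}
f\,\E\|\hat\bX-\bX_*\|_F^2\le Cs_X\psi(L_X),\qquad p\,\E\|\hat\bY-\bY_*\|_F^2\le Cs_Y\psi(L_Y).
\end{equation}
The variable $\|\bZ\|_F^2/(pf)$ is the average of the diagonal entries of $\bZ\bZ^T/f$. It has mean $\tau$ and variance at most $v_2^2/f$. Truncation at $\rho\ge\tau$ cannot increase the error, so
\[
pf\,\E(\hat\tau-\tau)^2\le pv_2^2/n\le s_X\psi(L_X).
\]
Now write
\begin{equation}\label{eq:telescope}
\hat\bTheta-\bTheta_0=\hat\tau(\hat\bX-\bX_*)\otimes\hat\bY+\hat\tau\bX_*\otimes(\hat\bY-\bY_*)+(\hat\tau-\tau)\bX_*\otimes\bY_*.
\end{equation}
Its Frobenius norm is at most
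\[
\rho^2\big(\sqrt f\|\hat\bX-\bX_*\|_F+\sqrt p\|\hat\bY-\bY_*\|_F+\sqrt{pf}\,|\hat\tau-\tau|\big).
\]
This gives the second bound in (\ref{eq:upper}). The first holds because $\hat\bTheta$ and $\bTheta_0$ have spectral norm at most $\rho^3$.

For part 2, (\ref{eq:u}) and Markov's inequality show that case 2 of Lemma \ref{lem:select} applies to both passes with probability tending to one. So (\ref{eq:factors}) holds in the $O_P$ sense, and the errors of $\hat\bX$, $\hat\bY$ and $\hat\tau$ all tend to zero in probability. With probability tending to one, $\hat\tau$ and the eigenvalues of $\hat\bX$ and $\hat\bY$ then lie in $[\kappa^{-2}/2,2\kappa^2]$. The claim follows from (\ref{eq:telescope}) and the identity $\hat\bTheta^{-1}-\bSigma_0=\hat\bTheta^{-1}(\bTheta_0-\hat\bTheta)\bSigma_0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:rates}]
If $n\ge L$, then $\psi(L)\le(1+e)v_2^2L/n$. This proves part 1.

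For part 2, put $z=2L/(qn)$, so that $L/n\le(q/2)(e^z-1)$. If $n\le L$, then $z\ge2/q$ and $e^z\le(1+1/z)(e^z-1)\le q(e^z-1)$. Since $v_2\le v_q$, we obtain $\psi(L)\le2qv_q^2(e^z-1)$.

For part 3, rotate the columns of $\bZ$ to diagonalize $\bB_0$. This expresses $[\bZ\bZ^T]_{ij}$ as a sum of $f$ independent products of two jointly Gaussian variables, each of variance at most $\kappa^2$. By Bernstein's inequality \cite[Ch.~2]{BLM}, its centered $L^q$ norm is at most $C\kappa^2(\sqrt{qf}+q)$. The columns are treated in the same way. Hence $v_q^2\le C\kappa^4q$ for $2\le q\le2\min(p,f)$.

If $\max(L_X,L_Y)\le n\min(p,f)$, the choice $q=2L/n$ for $n\le L$ gives $\psi(L)\le C\kappa^4L/n$ for both values of $L$. Otherwise, say $L_X>n\min(p,f)$. Since $L_X\le\log(ep)\le p$, this forces $L_X>nf$. Then $s_XL_X/n>pf$, and the first bound in (\ref{eq:upper}) suffices.
\end{IEEEproof}

\section{Lemma \ref{lem:coupling}}
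Let $\Gamma$ be the law of a pair of vectors in $\mathbb R^f$ with common marginal $\mu$. Define
\[
\chi(\Gamma)=\int\Big(\frac{d\Gamma}{d(\mu\otimes\mu)}\Big)^2d(\mu\otimes\mu).
\]
This quantity is multiplicative over independent components. By Jensen's inequality, it does not increase when the same map is applied to both vectors. For $f$ independent standard Gaussian pairs with correlation $\delta$, it equals $(1-\delta^2)^{-f}$, which is exponential in $f\delta^2$. The next lemma achieves the same correlation with a value polynomial in $f\delta^2$. Its first step uses classical properties of second-order Reed--Muller codes \cite[Ch.~15]{MS}, which we rederive.

\begin{lemma}\label{lem:coupling}
Let $q\ge2$, let $d$ be a power of four with $4\le d\le f$, and put $\delta=d^{-1/2}$. There is a law $\Gamma$ of a pair $\bx,\by\in\{\pm1\}^f$, with common marginal $\mu$ and invariant under $(\bx,\by)\mapsto(-\bx,-\by)$, such that
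\begin{enumerate}
\item $\E\bx\bx^T=\bI_f$ and $\E\bx\by^T=\delta\bI_f$;
\item $\|\bx^T\by-\delta f\|_{L^q}\le C_q\sqrt f$, and $\|\bx^T\bx'\|_{L^q}\le C_q\sqrt f$ for independent $\bx,\bx'\sim\mu$;
\item $\chi(\Gamma)\le66(f/d)^{q/2}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Write $d=2^{2j}$ and $f=\ell d+r$ with $0\le r<d$. We use three independent components. Primes denote independent copies.

\textit{First component.} Let $\mathcal G\subset\{\pm1\}^d$ consist of the vectors $\alpha(u)=(-1)^{g(u)}$, $u\in\mathbb F_2^{2j}$, where $g$ is a polynomial of degree at most two. It is a group under $\circ$ and is invariant under translations of $u$. Let $\alpha$ be uniform on $\mathcal G$. The constant term of $g$ makes $\alpha$ symmetric, and the linear terms give $\E\alpha\alpha^T=\bI_d$.

The expression $g(u+h)+g(u)+g(h)+g(0)$ is a uniformly distributed alternating bilinear form in $(u,h)$. Let $\mathcal N$ be its kernel. Expanding the square gives
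\[
\Big(\sum_u\alpha(u)\Big)^2=d\sum_{h\in\mathcal N}(-1)^{g(h)+g(0)}.
\]
This is at most $d|\mathcal N|$, and it equals $d$ if $\mathcal N=\{0\}$.

Requiring a given $k$-dimensional subspace to lie in $\mathcal N$ imposes $\sum_{i=1}^k(2j-i)$ independent linear conditions on the form. It therefore has probability $d^{-k}2^{k(k+1)/2}$. For an integer $a\ge1$, at most $\binom akd^k2^{k(a-k)}$ tuples of $a$ vectors span a space of dimension $k$. Summing over tuples bounds $\E|\mathcal N|^a$ by a function of $a$ alone. Since $\alpha\circ\alpha'$ is uniform on $\mathcal G$, we obtain
\begin{equation}\label{eq:alpha}
\|\alpha^T\alpha'\|_{L^q}\le C_q\sqrt d.
\end{equation}

The case $k=1$ gives $\E|\mathcal N|=1+2(d-1)/d\le3$. Alternating forms have even rank, so a nontrivial $\mathcal N$ has at least four elements. Hence $\P(\mathcal N=\{0\})\ge1/3$. By symmetry, the set
\[
\mathcal W=\Big\{w\in\mathcal G:\sum_uw(u)=\sqrt d\Big\}
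\]
has at least $|\mathcal G|/6$ elements. Let $w$ be uniform on $\mathcal W$ and independent of $\alpha$. Translation invariance of $\mathcal W$ gives $\E w(u)=\delta$ for every $u$. The vector $\tilde\alpha=\alpha\circ w$ is uniform on $\mathcal G$, and
\[
\E\alpha\tilde\alpha^T=\delta\bI_d,\qquad\alpha^T\tilde\alpha=\delta d.
\]
The pair $(\alpha,\tilde\alpha)$ has $\chi=|\mathcal G|/|\mathcal W|\le6$.

\textit{Second component.} Take $\ell$ columns of a Hadamard matrix whose order is a power of two in $[\ell,2\ell)$, and let $h\in\{\pm1\}^\ell$ be a uniform row of the result. Then $\E hh^T=\bI_\ell$, so
\[
\E|h^Th'|^q\le\ell^{q-2}\E(h^Th')^2=\ell^{q-1}.
\]
Let $J=\lceil\ell^{q/2-1}\rceil$. Given sign vectors $\epsilon^{(1)},\dots,\epsilon^{(J)}$, put $\beta=\epsilon^{(i)}\circ h$ with $i$ uniform and independent of $h$. For every choice of the sign vectors, $\E\beta\beta^T=\bI_\ell$.

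Average over independent uniform choices of these vectors. Khintchine's inequality applies when $i\ne i'$, so the average of $\E|\beta^T\beta'|^q$ is at most $(q\ell)^{q/2}+\ell^{q-1}/J$. We can therefore fix a choice for which
\begin{equation}\label{eq:beta}
\|\beta^T\beta'\|_{L^q}\le C_q\sqrt\ell.
\end{equation}
For the pair $(\beta,\beta)$, $\chi$ equals the size of the support of $\beta$, which is at most $2\ell J\le4\ell^{q/2}$.

\textit{Third component.} Let $(\eta,\tilde\eta)$ consist of $r$ independent pairs of uniform signs with correlation $\delta$. Here $\chi=(1+\delta^2)^r\le e$.

Finally, set
\[
\bx=(\beta\otimes\alpha,\ \eta),\qquad\by=(\beta\otimes\tilde\alpha,\ \tilde\eta).
\]
The common marginal, the symmetry and property 1 follow from the independence of the components. Next,
\[
\bx^T\by-\delta f=\eta^T\tilde\eta-\delta r,\qquad\bx^T\bx'=(\beta^T\beta')(\alpha^T\alpha')+\eta^T\eta'.
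\]
The terms involving $\eta$ are centered sums of $r$ independent bounded variables. Together with (\ref{eq:alpha}) and (\ref{eq:beta}), this proves property 2. Property 3 follows from $\chi(\Gamma)\le6\cdot4\ell^{q/2}\cdot e$.
\end{IEEEproof}

\section{Lemma \ref{lem:quad}}
Let $\pi$ be a partial matching of $\{1,\dots,p\}$. Given a pair law $\Gamma$ with marginal $\mu$ and correlation $\delta$, draw rows $\bx_1,\dots,\bx_p$ as follows. Each matched pair has law $\Gamma$, each unmatched row has law $\mu$, and these groups are independent. The resulting matrix has covariance $\bA_\pi\otimes\bI_f$, where $\bA_\pi$ has unit diagonal, entries $\delta$ at matched pairs, and zeros elsewhere. The next lemma shows that a random relabeling of the columns enforces (\ref{eq:quad}).

\begin{lemma}\label{lem:quad}
Let $\Gamma$ be as in Lemma \ref{lem:coupling}, and let $\bPi$ be an independent uniform $f\times f$ signed permutation matrix. The matrix $\bZ$ with rows $\bPi\bx_i$ has zero mean and covariance $\bA_\pi\otimes\bI_f$, and it satisfies (\ref{eq:quad}) with $v=C_q$.
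\end{lemma}
\begin{IEEEproof}
We use the following standard facts, for $q\ge2$.
\begin{itemize}
\item A polynomial of degree at most two in independent uniform signs, or in Gaussian variables, has $L^q$ norm at most $q-1$ times its $L^2$ norm (hypercontractivity \cite{OD}).
\item For independent centered $U_a$, the norm $\|\sum U_a\|_{L^q}$ is at most $C_q\|(\sum U_a^2)^{1/2}\|_{L^q}$, and also at most $C_q[(\sum\E U_a^2)^{1/2}+(\sum\E|U_a|^q)^{1/q}]$ (the Marcinkiewicz--Zygmund and Rosenthal inequalities \cite[Ch.~15]{BLM}).
\item The mean of a convex function of a sample sum is no larger without replacement than with replacement \cite[Thm.~4]{Hoe}.
\end{itemize}

The mean and covariance are as stated even conditionally on $\bPi$. Write the centered quadratic form as $\sum_{i,j}Q_{ij}$, where
\[
Q_{ij}=(\bPi\bx_i)^T\bM(i,j)(\bPi\bx_j)-[\bA_\pi]_{ij}\,\tr\bM(i,j).
\]
Fix $i,j$. Put $\bH=\bM(i,j)$, $w=\bx_i\circ\bx_j$ and $\bar w=\bx_i^T\bx_j/f$. Writing $[\bPi\bx]_k=\epsilon_k[\bx]_{\sigma(k)}$, we have
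\[
Q_{ij}=\sum_{k\ne l}\bH_{kl}\epsilon_k\epsilon_l[\bx_i]_{\sigma(k)}[\bx_j]_{\sigma(l)}
+\sum_k\bH_{kk}(w_{\sigma(k)}-\bar w)+(\bar w-[\bA_\pi]_{ij})\tr\bH.
\]
Each term has $L^q$ norm at most $C_q\|\bH\|_F$. For the first, apply hypercontractivity in $\epsilon$. Given $w$, the second is twice a centered sum of at most $f$ diagonal entries of $\bH$ sampled without replacement. Comparison with sampling with replacement and Rosenthal's inequality bound it by $C_q[(\sum_k\bH_{kk}^2)^{1/2}+(\sum_k|\bH_{kk}|^q)^{1/q}]$. For the third, use Lemma \ref{lem:coupling}.2 and $|\tr\bH|\le\sqrt f\|\bH\|_F$; this term vanishes if $i=j$.

For groups of rows $g,h$, let $\bar Q_{gh}=\sum_{i\in g,j\in h}Q_{ij}$. Groups have at most two members, so $\sum_{g,h}\|\bar Q_{gh}\|_{L^q}^2\le C_q\|\bM\|_F^2$.

Given $\bPi$, the variables $\bar Q_{gg}$ are independent and centered, so the Marcinkiewicz--Zygmund inequality applies to their sum. Changing the sign of any group preserves the joint law. Hence $\sum_{g\ne h}\bar Q_{gh}$ has the law of $\sum_{g\ne h}\theta_g\theta_h\bar Q_{gh}$, for independent uniform signs $\theta_g$, and hypercontractivity in $\theta$ applies. Combining the two bounds with Minkowski's inequality in $L^{q/2}$ gives
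\[
\Big\|\sum_{g,h}\bar Q_{gh}\Big\|_{L^q}\le C_q\Big\|\Big(\sum_{g,h}\bar Q_{gh}^2\Big)^{1/2}\Big\|_{L^q}\le C_q\|\bM\|_F.
\]
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:minimax} and Corollary \ref{cor:tensor}}\label{app:lower}
\begin{IEEEproof}[Proof of Theorem \ref{thm:minimax}]
For $a=2/(qn)\le1$ and $N\ge e$, we have $(eN)^a-1\le(e+1)(N^a-1)$. The upper bound thus follows from Corollary \ref{cor:rates}.2.

For the lower bound, transpose if necessary so that $p=N$. Let $k=\lfloor p/4\rfloor$, and let $\pi$ be a uniform injection from $\{1,\dots,k\}$ into $\{k+1,\dots,p\}$. Given $\pi$, draw $n$ independent matrices as described before Lemma \ref{lem:quad}, matching $i$ with $\pi(i)$. We use one of two pair laws $\Gamma$, both with $\delta\le1/2$.

The first consists of $f$ independent standard Gaussian pairs with correlation $\delta$. The data then satisfy (\ref{eq:quad}) with $v=3q$, by hypercontractivity. The second is the law of Lemma \ref{lem:coupling}. In that case each observation is further transformed by an independent $\bPi$, so that Lemma \ref{lem:quad} applies. In both cases $\bA_\pi$ has spectrum in $[1/2,3/2]$ and its inverse has at most $2p$ nonzero entries. All these laws therefore lie in $\mathcal P_q$ and satisfy (\ref{eq:quad}) if $v_0(q)$ is large enough. The transformation does not depend on $\pi$, so any estimator may be viewed as a randomized function of the untransformed rows.

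\textit{Reduction to finding partners.} We claim that if $\chi(\Gamma)^n\le p/8$, then every estimator satisfies
\begin{equation}\label{eq:lb}
\P\big(\|\tilde\bTheta-\bA_\pi^{-1}\otimes\bI_f\|_F^2\ge pf\delta^2/64\big)\ge1/3.
\end{equation}
The probability includes the draw of $\pi$, so the same bound then holds for some fixed $\pi$.

Put $\tilde\bX_{ij}=\tr\tilde\bTheta(i,j)/f$. By Cauchy--Schwarz, the squared error is at least $f\|\tilde\bX-\bA_\pi^{-1}\|_F^2$. For $i\le k$, let $\hat\pi(i)$ minimize $\tilde\bX_{ij}$ over $j>k$. Among these positions, $[\bA_\pi^{-1}]_{ij}$ equals $-\delta/(1-\delta^2)$ at $j=\pi(i)$ and vanishes elsewhere. So if $\hat\pi(i)\ne\pi(i)$, row $i$ contributes at least $\delta^2/2$ to $\|\tilde\bX-\bA_\pi^{-1}\|_F^2$.

Fix $i$ and condition on the other values of $\pi$. Then $\pi(i)$ is uniform on a set $\mathcal J$ of size $p-2k+1\ge p/2$. Let $\P_0$ be the law of the untransformed sample when row $i$ is left unmatched. Let $F_j$ be the density, with respect to $\P_0$, of the law under $\pi(i)=j$. Then $\E_0F_j^2=\chi(\Gamma)^n$. The conditional probability that $\hat\pi(i)=\pi(i)$ is at most
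\[
\frac1{|\mathcal J|}\E_0\max_{j\in\mathcal J}F_j\le\frac1{|\mathcal J|}\Big(\sum_{j\in\mathcal J}\E_0F_j^2\Big)^{1/2}
=\Big(\frac{\chi(\Gamma)^n}{|\mathcal J|}\Big)^{1/2}\le\frac12.
\]
The fraction of wrong guesses thus has mean at least $1/2$, so it is at least $1/4$ with probability at least $1/3$. Since $k\ge p/8$, this proves (\ref{eq:lb}).

\textit{Choice of $\Gamma$.} Put $h=p^{2/(qn)}$. It remains to arrange that $\chi(\Gamma)^n\le p/8$ and that $f\delta^2$ is at least an absolute constant times $\min(f,h-1)$.

Suppose first that $h<2112$ or $f<4$. Use the Gaussian pair law with $\delta^2=\min\{1/4,\log(p/8)/(2nf)\}$. Then $\chi(\Gamma)^n\le e^{2nf\delta^2}\le p/8$. Since $p\ge64$,
\[
f\delta^2\ge\tfrac14\min\{f,(\log p)/n\}\ge\tfrac14\min\{f,\log h\}.
\]
If $h<2112$, then $\log h\ge(h-1)/2112$. If $h\ge2112$ and $f<4$, then $\log h>f$. The required bound holds in both cases.

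Suppose now that $h\ge2112$ and $f\ge4$, and put $h'=h/528\ge4$. Use Lemma \ref{lem:coupling} with $d$ the smallest power of four that is at least $\max(4,f/h')$. Then $d\le\max(4,4f/h')\le f$, and
\[
f\delta^2=f/d\ge\tfrac14\min(f,h'),\qquad\chi(\Gamma)\le66(h')^{q/2}\le p^{1/n}/8.
\]
This proves the statement in probability, which implies the lower bound on the MSE.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:tensor}]
Run the loop of Algorithm \ref{alg:1} once for each mode $a$. Use the Gram matrices of the $a$th unfolding divided by $D/d_a$, the sparsity bound $\min(\gamma d_a,d_a^2)$, the cap $\rho=\kappa^K$, and $D$ in place of $pf$.

Put $\tau_a=\tr\bA_a/d_a$ and $\tau=\prod_a\tau_a$. The normalized Gram matrix has mean $(\tau/\tau_a)\bA_a$. Call the inverse of this mean $\bX_{a*}$, so that the precision matrix is $\tau^{K-1}\bigotimes_a\bX_{a*}$. The proof of the first bound in (\ref{eq:factors}) uses only the moments of the Gram matrix being processed. With the estimate of $\psi$ in Corollary \ref{cor:rates}.2, it gives
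\[
(D/d_a)\,\E\|\hat\bX_a-\bX_{a*}\|_F^2\le CN(N^{2/(qn)}-1).
\]
As before, $D\,\E(\hat\tau-\tau)^2\le Nv^2/n$. Expanding the error of $\hat\tau^{K-1}\bigotimes_a\hat\bX_a$ one factor at a time, as in (\ref{eq:telescope}), bounds its MSE by $CN(N^{2/(qn)}-1)$. The spectral caps bound it by $CD$.

For the lower bound, use the laws from the preceding proof with $p=N$ and $f=D/N$, viewed as unfoldings along the longest mode. All other factors are identities. Each Gram entry of mode $a$ is a quadratic form whose matrix has Frobenius norm $\sqrt{D/d_a}$, so (\ref{eq:quad}) supplies the required moment bounds.
\end{IEEEproof}

\end{document}
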